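# On Random Graphs, Message Passing Learns Only Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive graph neural networks often generalize better than message-passing networks (MPNNs), even on data where the Weisfeiler–Leman test already distinguishes every graph. We prove why this happens on random graphs. Let the *capacity* $b$ of an MPNN be the number of bits in the aggregated messages of a vertex, summed over all layers. For $\log n\ll b\ll np$, we determine the optimal test error of MPNNs on $G(n,p)$ for every target whose Fourier weight concentrates on bounded degrees. Asymptotically, it is the norm of the part of the target carried by subgraphs that contain a cycle. The upper end of the range is optimal up to a logarithm. The lower bound allows any depth, vertex identifiers, and arbitrary message, update and readout functions.

We then consider classifying random graphs against $d$-dimensional latent space graphs, with $n^2\log n\ll d\ll n^3$. The capacity threshold is $\Theta(d/n^2)$. Below it, MPNNs can fit the training set but all predict at chance, while a linear classifier with triangle counts succeeds. Finally, we show that the hierarchy of networks with homomorphism count features stays strict on random graphs. The main tool is a gap-Hamming inequality for arbitrary multilinear forms.

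## 1 Introduction

Two questions are asked of every graph neural network (GNN): which graphs can it tell apart, and how well does it predict on graphs it has not seen? For MPNNs the first question has an exact answer. They are as powerful as the Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). This test separates two graphs precisely when their homomorphism counts from some tree differ (Dvořák, 2010; Dell et al., 2018). The characterization has guided the design of stronger models, such as $\mathcal F$-MPNNs, which receive counts of cyclic patterns as features (Barceló et al., 2021).

Such models often generalize better, but the characterization does not say why. The 1-WL test identifies almost every graph (Babai et al., 1980), and it separates nearly all graphs in common benchmarks (Zopf, 2022). On such data, extra features distinguish nothing new. Morris et al. (2024, Challenge III.1) ask for conditions under which expressivity improves generalization. Maskey et al. (2025) and Kemper et al. (2025) question whether distinguishing power explains the gains at all. Two problems arise: (i) *Which targets can an MPNN predict on typical graphs?* (ii) *Can a more expressive model be necessary for generalization when it has no extra distinguishing power on the data?*

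**Present work.** Li et al. (2025) relate generalization to how well an encoder concentrates each class and separates different classes. We ask when message passing can achieve this at all. Our restriction on the network is that it aggregates messages by an associative operation with a limited number of bits. The results are as follows.

- We determine the optimal test error on $G(n,p)$ (Theorem 5.3). Logarithmic capacity suffices to predict the forest part of a low-degree target. The cyclic part stays unpredictable until the capacity is comparable to the average degree.
- For a natural classification task, we find the capacity threshold up to a constant factor (Theorem 5.4). Below the threshold, *every* MPNN that fits the training set has generalization gap at least $1/2-o(1)$. Triangle counts remove the gap, although 1-WL already identifies every graph in the sample (Corollary 5.6).
- On uniformly random graphs, counts of patterns with fewer than $h$ vertices do not enable an MPNN of capacity $n^{1-\varepsilon}$ to count any 2-connected pattern with $h$ vertices (Theorem 5.7).

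*The boundary between trees and cycles, first found through rare pairs of indistinguishable graphs, therefore also governs test error on typical graphs.*

## 2 Related work

On the generalization side, Morris et al. (2023) tie the VC dimension of MPNNs to 1-WL, and Franks et al. (2024) study how added expressivity changes margins. Li et al. (2025) bound the gap of an encoder through any encoder with at least its distinguishing power. Vasileiou et al. (2024) and Maskey et al. (2025) use graph pseudometrics. Kemper et al. (2025) measure the difficulty of a task by a lossy version of 1-WL. Our results instead bound from below the test error of every network in the class, so they apply to all training procedures and sample sizes.

On the expressivity side, Chen et al. (2020) show that MPNNs cannot count triangles in the worst case. Pellizzoni et al. (2025) show that such obstacles often vanish on restricted sets of graphs. Loukas (2020a,b) introduced communication lower bounds on depth and width, using specially constructed graph families. Trees are also known to dominate low-degree estimation in spiked matrices (Montanari and Wein, 2022) and short polynomial iterations on random matrices (Jones and Pesenti, 2024). We assume no regularity of the layers.

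Our main inequality descends from the gap-Hamming lower bound of Chakrabarti and Regev (2012). Bounding a conditional second moment through covariance matrices is an idea of Vidick (2012). Hadar et al. (2019) obtained the sharp rate for two parties estimating a correlation of unbiased bits or Gaussians. We need many parties, general tensors and sparse inputs, and use the transport method of Marton (1996) and Samson (2000).

Signed triangles as a test for geometry, and the scale $d\asymp n^3$, are due to Bubeck et al. (2016). For smooth kernels see Liu and Rácz (2023) and Mao et al. (2026). Theorem 5.7 extends a reduction of Drucker et al. (2014) using a construction of Alon (2002). Chen and Grossman (2019) name triangle counting on natural distributions as a goal for broadcast lower bounds.

## 3 Preliminaries

**Graphs and homomorphisms.** Input graphs are simple, with vertex set $[n]$ and $N=\binom n2$ pairs. We identify a set of pairs with the graph it spans. An *invariant* is a real function of graphs that is constant on isomorphism classes. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$. Their values may change between occurrences. We assume that $n$ exceeds a suitable absolute constant.

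**Fourier expansion.** Let $G\sim G(n,p)$ with $1/n\le p\le1/2$ and edge indicators $A_e$. Put
$$\sigma^2=p(1-p),\qquad x_e=(A_e-p)/\sigma,\qquad x_S=\prod_{e\in S}x_e .$$
The functions $x_S$ form an orthonormal basis, so $f=\sum_S\hat f(S)x_S$ and $\|f\|^2:=\mathbb Ef^2=\sum_S\hat f(S)^2$. Invariants are spanned by the signed counts $X_H=\sum_{S\cong H}x_S$ (Janson, 1994).

The *degree* of $f$ is the largest $|S|$ with $\hat f(S)\neq0$. Counts of patterns with at most $k$ edges have degree at most $k$. We write $f^{>k}$ for the sum of the terms with $|S|>k$. We also split
$$f=f^{\rm for}+f^{\rm cyc}$$
according to whether $S$ is a forest (possibly empty) or contains a cycle.

**Graph neural networks and capacity.** An MPNN starts from states $\phi_v^{(0)}$ that are independent of the graph, for example identifiers or random features. For $\ell=1,\dots,L$ it computes
$$a_v^{(\ell)}=\bigoplus_{u\in N_G(v)}\mathsf{msg}^{(\ell)}\big(\phi_v^{(\ell-1)},\phi_u^{(\ell-1)}\big),$$
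$$\phi_v^{(\ell)}=\mathsf{upd}^{(\ell)}\Big(\phi_v^{(\ell-1)},\,a_v^{(\ell)},\,\{\!\{\phi_u^{(\ell-1)}:u\in[n]\}\!\}\Big).$$
Here $\oplus$ is the operation of a finite commutative monoid $M_\ell$. The readout is a function of the multiset of final states. The states and all the functions are unrestricted. The network is *anonymous* if all initial states equal one constant. Its *capacity* is
$$b=\sum_{\ell=1}^L\log_2|M_\ell| .$$
"Capacity $b$" will mean capacity at most $b$, with $b\ge1$.

Summing $w$ channels of $B$-bit fixed-point numbers in each of $L$ layers has capacity $O(Lw(B+\log n))$. The definition also covers mean and maximum aggregation, virtual nodes, and attention with fixed-point numerator and denominator. An $\mathcal F$-MPNN additionally has, in the initial state of $v$, the homomorphism counts rooted at $v$ of the patterns in a finite family $\mathcal F$.

The *trace* $\tau(G)$ of an MPNN is the list of all its aggregates $a_v^{(\ell)}$. For lower bounds we may fix the initial states. The trace then determines every state and the output.

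**Test error.** For a target $f$, let $\operatorname{err}_b(f)$ be the infimum of $\|f-g\|$ over the outputs $g$ of MPNNs of capacity $b$. In classification, test error is the probability of a wrong label. The generalization gap is test error minus training error.

## 4 Encoders of Bounded Capacity: Key Properties

We first describe what remains random about a graph once its trace is known. The proofs for this section are in Appendix A.

**Definition 4.1.** A *box* in a product space $\Omega_1\times\dots\times\Omega_r$ is a measurable set of the form $B_1\times\dots\times B_r$.

**Lemma 4.2.** *Split the pairs into classes $E_0,E_1,\dots,E_r$ and fix the edges in $E_0$. For any MPNN of capacity $b$, the space $\prod_{i=1}^r\{0,1\}^{E_i}$ has a partition into at most $2^{rnb}$ boxes, on each of which the trace is constant.*

Conditioning on a box keeps its factors independent. It can change their covariances, but only by an amount controlled by the probability of the box.

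Call a random vector *standard* if its coordinates are independent copies of $x_e$, or are independent $\mathcal N(0,1)$ variables. In the Gaussian case, set $\sigma=1$. Define
$$\eta(\lambda)=\frac{(\lambda-1)^2}{\max\{\lambda,1\}}\qquad(\lambda\ge0),$$
and apply $\eta$ to positive semidefinite matrices through their eigenvalues.

**Lemma 4.3.** *Condition a standard vector on lying in a set of probability $e^{-D}$. With $\kappa=2D/\sigma^2$, its conditional mean $\bar x$ and covariance $\Sigma$ satisfy*
$$|\bar x|^2\le\kappa,\qquad \operatorname{tr}\eta(\Sigma)\le10\kappa .$$

For a tensor $t$ of order $r$, let $t_{(i)}$ be the matrix with rows indexed by the $i$-th index of $t$ and columns by all the others. Put $\rho_i=t_{(i)}t_{(i)}^\top$.

**Theorem 4.4.** *Let $x_1,\dots,x_r$ be independent standard vectors of the same kind, and let $T=\langle t,x_1\otimes\dots\otimes x_r\rangle$. For every finite partition $\Pi$ into boxes,*
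$$\big\|\mathbb E[T\mid\Pi]\big\|^2\le\frac{42\,r\ln|\Pi|}{\sigma^2}\,\max_i\|\rho_i\|_{\rm op}.$$

For example, let $T=\operatorname{tr}(X_1X_2X_3)$ for three independent $n\times n$ sign matrices. The variance of $T$ is $n^3$, and $\rho_i=nI$. A partition into $2^{3nb}$ boxes therefore explains only an $O(b/n)$ fraction of the variance.

## 5 Generalization Analysis

The proofs for this section are in Appendices B–D.

### 5.1 The optimal test error

Our first result says that the whole computation of an MPNN is almost uncorrelated with every cyclic statistic of low degree.

**Theorem 5.1.** *Let $f=f^{\rm cyc}$ be an invariant of degree at most $k$, and let $\tau$ be the trace of an MPNN of capacity $b$. Then*
$$\big\|\mathbb E[f\mid\tau]\big\|^2\le C_k\Big(\frac b{np}\Big)^{1/2}\|f\|^2 .$$
*The bound also holds with $(C/p)^k$ in place of $C_k$. If no set $S$ with $\hat f(S)\ne0$ has a vertex of degree one, then*
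$$\big\|\mathbb E[f\mid\tau]\big\|^2\le C^k\,\frac b{np}\,\|f\|^2 .\tag{1}$$

Signed forest counts are not all determined by 1-WL, but they can be approximated on average.

**Proposition 5.2.** *Let $f=f^{\rm for}$ be an invariant of degree at most $k$. Some anonymous MPNN with sum aggregation and capacity $C_k\log n$ has an output $g$ with $\|f-g\|\le C_kn^{-1/2}\|f\|$.*

Together these answer question (i).

**Theorem 5.3.** *For every invariant $f$, every $k\ge1$ and every $b\ge C_k\log n$,*
$$\Big|\operatorname{err}_b(f)-\|f^{\rm cyc}\|\Big|\le\|f^{>k}\|+C_k\Big(\frac b{np}\Big)^{1/4}\|f\| .$$
*In particular, suppose that $\|f_n\|\le1$ and $\lim_{k\to\infty}\limsup_n\|f_n^{>k}\|=0$. Then, whenever $\log n\ll b\ll np$,*
$$\operatorname{err}_b(f_n)=\|f_n^{\rm cyc}\|+o(1).$$

Within this range, extra depth, width, attention and identifiers give no asymptotic improvement over a small anonymous network.

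**Remarks.** The condition $b\ll np$ is optimal up to a logarithm. With identifiers, aggregate by taking unions and keeping the $\Delta$ smallest elements. For $\Delta=C(np+\log n)$ this reveals the whole graph with high probability, at capacity $O(\Delta\log n)$.

Some condition on the degree is also necessary. At $p=1/2$, the parity of the number of edges is easy to compute, yet it is the single cyclic monomial $\pm x_{K_n}$.

### 5.2 Concentration and separation

We turn to question (ii), using two equally likely classes.

- Class $0$ has law $\mu_0=G(n,1/2)$.
- In class $1$, with law $\mu_1$, the vertices have independent uniform hidden positions $z_v\in\{\pm1\}^d$. Given the positions, edges appear independently with probabilities
$$\frac14+\frac12\,\Phi\Big(\frac{\langle z_u,z_v\rangle}{\sqrt d}\Big),$$
where $\Phi$ is the standard normal distribution function.

Let $P_3$ be the path on three vertices, and put
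$$\Lambda(G)=\big(\hom(K_2,G),\hom(P_3,G),\hom(K_3,G)\big).$$
A one-layer $\{K_3\}$-MPNN of capacity $O(\log n)$ computes $\Lambda$.

**Theorem 5.4.** *Let $d\ge n^2$.*

1. *For every MPNN of capacity $b$, the laws of its trace under $\mu_0$ and $\mu_1$ are within total variation distance $C\sqrt{n^2b/d}$. Its test error is therefore at least $\frac12-C\sqrt{n^2b/d}$.*
2. *If $C\log n\le b\le n$, some anonymous MPNN of capacity $b$ has test error at most $Cd/(n^2b)$.*
3. *Some affine classifier on $\Lambda$ has test error at most $Cd/n^3$.*

Part 1 is not caused by a lack of distinguishing power or by an inability to fit the data.

**Proposition 5.5.** *Draw $m\le e^{c\sqrt n}$ labelled graphs. With probability at least $1-e^{-c\sqrt n}$, three rounds of 1-WL identify each of them up to isomorphism, and some anonymous MPNN of capacity $O(\log(nm))$ has zero training error.*

**Corollary 5.6.** *Fix $0<\alpha<1$, let $d=\lceil n^{2+\alpha}\rceil$, and let $m\to\infty$ with $m\le n^{O(1)}$. With probability $1-o(1)$ over the sample:*

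1. *MPNNs of capacity $O(\log n)$ with zero training error exist.*
2. *Every MPNN of capacity $o(n^\alpha)$ with zero training error has generalization gap at least $1/2-o(1)$.*
3. *An affine classifier on $\Lambda$ that minimizes training error has both training and test error $o(1)$.*

In the terms of Li et al. (2025), the obstruction is inter-class separation. If an MPNN embeds graphs in a set of diameter one, the 1-Wasserstein distance between the embedded classes is at most $C\sqrt{n^2b/d}$, whatever its weights. By contrast, for $d\ll n^3$ the proof of Theorem 5.4 gives a clipped affine function of $\Lambda$ that concentrates the two classes at $0$ and $1$.

### 5.3 The hierarchy of pattern features

For exact counting, the separation continues at every level. Here we allow arbitrary aggregation: $a_v^{(\ell)}$ may be any function of the state of $v$ and the states of its neighbours, with values in a finite set $M_\ell$.

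**Theorem 5.7.** *Let $H$ be 2-connected with $h\ge3$ vertices, and let every pattern in $\mathcal F$ have fewer than $h$ vertices. Label $G\sim G(n,1/2)$ by the parity of its number of copies of $H$. There is a constant $C_H$ such that, for large $n$, every $\mathcal F$-MPNN of capacity $ne^{-C_H\sqrt{\log n}}$ has test error at least $\frac12-e^{-n}$.*

The number of copies of $H$ is a linear combination of homomorphism counts of quotients of $H$. So if $\mathcal F$ contains all rooted graphs with at most $h$ vertices, the readout alone attains error zero. For $H=K_h$, adding the single pattern $K_h$ suffices.

## 6 Case Studies

Theorem 5.3 reduces the value of added expressivity to a variance calculation. Let $\log n\ll b\ll np$, and let $f$ be the centred number of triangles. Substituting $A_e=p+\sigma x_e$ gives
$$f=\sigma^3X_{K_3}+p\sigma^2X_{P_3}+(n-2)p^2\sigma X_{K_2}.$$
The squared norms of the three terms are in the ratio $(1-p)^2:3p(1-p):3(n-2)p^2$. The largest fraction of variance that an MPNN can explain is therefore
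$$1-\frac{\operatorname{err}_b(f)^2}{\|f\|^2}=\frac{3np^2}{1+3np^2}+o(1).$$

1. *More expressivity is necessary.* If $p\ll n^{-1/2}$, no MPNN in this capacity range does asymptotically better than a constant predictor. A $\{K_3\}$-MPNN is exact.
2. *More expressivity adds little.* If $p\gg n^{-1/2}$, the edge count already explains almost all the variance.

Density alone does not make cyclic targets easy. At $p=1/2$, the third spectral moment of the centred adjacency matrix is a multiple of $X_{K_3}$. By (1), an MPNN explains an $O(b/n)$ fraction of its variance. The marked-triangle statistic of Appendix C attains this order.

## 7 Conclusion and limitations

On random graphs, message passing with capacity well below the average degree predicts the forest part of a low-degree target, and asymptotically nothing more. Cyclic features can then reduce test error from chance to nearly zero without distinguishing any new graphs in the sample.

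The lower bounds require finite precision. Those in Sections 5.1 and 5.2 also require associative aggregation. They are uninformative at bounded average degree, as in molecular data, and they do not cover GNNs on vertex tuples. Theorem 5.7 concerns exact counts. An analogue of Theorem 5.3 for general $\mathcal F$-MPNNs remains open.

## Appendix A. Proofs of Section 4

**Proof of Lemma 4.2.** Let $a_{v,i}^{(\ell)}$ be the aggregate over those neighbours $u$ with $uv\in E_i$. Then $a_v^{(\ell)}=\bigoplus_{i=0}^ra_{v,i}^{(\ell)}$. Partition the inputs by the list of all $a_{v,i}^{(\ell)}$ with $i\ge1$. There are at most $2^{rnb}$ lists.

A candidate list, together with the fixed edges in $E_0$, recursively determines candidate states and a trace. By induction on $\ell$, a graph produces this list exactly when the following holds for each $i\ge1$: its edges in $E_i$, applied to the candidate states, give the listed aggregates of class $i$. The $i$-th condition involves only $E_i$, so each cell is a box. ∎

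**Proof of Lemma 4.3.** Let $X$ have the original law and $Y$ the conditioned law. The relative entropy of $Y$ with respect to $X$ is $D$.

*Step 1: a coupling.* We couple them so that
$$\mathbb E\big|\mathbb E[X-Y\mid X]\big|^2\le\kappa,\qquad \mathbb E\big|\mathbb E[X-Y\mid Y]\big|^2\le\kappa.\tag{2}$$
For Gaussians, Talagrand (1996) gives a coupling with $\mathbb E|X-Y|^2\le2D$, which suffices.

For bits we use Marton's coupling and include the verification. Take independent uniform variables $U_j\in[0,1]$. Set $A_j=\mathbf 1\{U_j\le p\}$ and $A'_j=\mathbf 1\{U_j\le p_j\}$. Here $p_j$ is the probability, under the conditioned law, that bit $j$ is one given the earlier bits $A'_1,\dots,A'_{j-1}$. Let $X=(A-p)/\sigma$ and $Y=(A'-p)/\sigma$. The chain rule gives $\sum_j\mathbb E\,\mathrm{kl}(p_j\|p)=D$.

Condition on $U_1,\dots,U_{j-1}$, and suppose $p_j>p$. The other case is symmetric. Each of the vectors $A$ and $A'$ now depends on $U_j$ only through its own $j$-th bit. So the conditional expectations of $A_j-A_j'$ given $A$ and given $A'$ have second moments
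$$\frac{(p_j-p)^2}{1-p}\quad\text{and}\quad\frac{(p_j-p)^2}{p_j},$$
respectively. Both are at most $2\,\mathrm{kl}(p_j\|p)$, because
$$\mathrm{kl}(p_j\|p)=\int_p^{p_j}\frac{p_j-s}{s(1-s)}\,ds$$
and $s(1-s)\le\min\{p_j,1-p\}$ on this interval. Jensen's inequality and summation over $j$ give (2).

*Step 2: convex test functions.* Let $g$ be linear or a convex quadratic. Convexity, (2) and Cauchy–Schwarz give
$$\mathbb Eg(X)-\mathbb Eg(Y)\le\mathbb E\langle\nabla g(X),X-Y\rangle\le\sqrt{\kappa\,\mathbb E|\nabla g(X)|^2}.\tag{3}$$
The same holds with $X$ and $Y$ exchanged. Taking $g=\langle\bar x,\cdot\rangle$ in the exchanged form gives $|\bar x|^2\le\kappa$.

Now take $g(z)=(z-\bar x)^\top Q(z-\bar x)$ with $0\preceq Q\preceq I$. Then
$$\mathbb Eg(X)=\operatorname{tr}Q+\bar x^\top Q\bar x,\qquad \mathbb Eg(Y)=\operatorname{tr}Q\Sigma,$$
$$\mathbb E|\nabla g(X)|^2=4\big(\operatorname{tr}Q^2+|Q\bar x|^2\big),\qquad \mathbb E|\nabla g(Y)|^2=4\operatorname{tr}Q^2\Sigma .$$

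First choose $Q=(I-\Sigma)_+$, and let $u=\operatorname{tr}Q^2+\bar x^\top Q\bar x$. Then (3) gives $u\le\sqrt{4\kappa u}$. Hence the eigenvalues below one contribute at most $4\kappa$ to $\operatorname{tr}\eta(\Sigma)$.

Next obtain $Q$ by applying $\lambda\mapsto(\lambda-1)_+/\max\{\lambda,1\}$ to $\Sigma$. The eigenvalues above one contribute $u'=\operatorname{tr}Q(\Sigma-I)=\operatorname{tr}Q^2\Sigma$. The exchanged form of (3) gives $u'\le\kappa+2\sqrt{\kappa u'}$, so $u'\le6\kappa$. ∎

**Proof of Theorem 4.4.** We first show that, for $\lambda_1,\dots,\lambda_r\ge0$,
$$\prod_i\lambda_i\ge1+\sum_i(\lambda_i-1)-2r\sum_i\eta(\lambda_i).\tag{4}$$
Let $P=\sum_i(\lambda_i-1)_+$ and $M=\sum_i(1-\lambda_i)_+$. Then
$$\prod_i\lambda_i\ge(1+P)(1-M)_+\ge1+P-M-P\min\{M,1\}.$$
An index with $\lambda_i>2$ contributes at most $\lambda_i-1\le2\eta(\lambda_i)$ to $P\min\{M,1\}$. If $P'$ is the remaining part of $P$, then
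$$P'M\le\frac{(P'+M)^2}4\le\frac r2\sum_{\lambda_i\le2}\eta(\lambda_i).$$
This proves (4).

Condition on a box $B=\prod_iB_i$ of positive probability. The vectors $x_i$ remain independent, with means $\bar x_i$ and covariances $\Sigma_i$. Writing $x_i=\bar x_i+(x_i-\bar x_i)$ expands $T$ into $2^r$ orthogonal terms. Keeping only the fully centred term gives
$$\operatorname{Var}(T\mid B)\ge\langle t,(\Sigma_1\otimes\dots\otimes\Sigma_r)t\rangle .$$
Apply (4) in a product of eigenbases of the $\Sigma_i$ to obtain
$$\operatorname{Var}(T\mid B)\ge|t|^2+\sum_i\operatorname{tr}\rho_i(\Sigma_i-I)-2r\sum_i\operatorname{tr}\rho_i\eta(\Sigma_i).$$

Now average over the box. By the law of total variance,
$$\mathbb E\Sigma_i=I-\mathbb E\bar x_i\bar x_i^\top,\qquad \|\mathbb E[T\mid\Pi]\|^2=|t|^2-\mathbb E\operatorname{Var}(T\mid\Pi).$$
Therefore
$$\|\mathbb E[T\mid\Pi]\|^2\le\max_i\|\rho_i\|_{\rm op}\sum_i\mathbb E\big[|\bar x_i|^2+2r\operatorname{tr}\eta(\Sigma_i)\big].$$
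By Lemma 4.3, the sum is at most $2(1+20r)\sigma^{-2}\,\mathbb E\sum_i\ln(1/\mathbb P(B_i))$. The last expectation is the entropy of $\Pi$, which is at most $\ln|\Pi|$. ∎

## Appendix B. Proofs of Section 5.1

**Proof of Theorem 5.1.** The *core* of $S$ is obtained by repeatedly deleting an edge at a vertex of degree one. It is nonempty exactly when $S$ has a cycle. Split $f$ into at most $k^2$ invariant pieces according to $s=|S|$ and $r=|\operatorname{core}S|$. By the triangle inequality it suffices to treat one piece, normalized so that $\|f\|=1$.

*Step 1: decoupling.* Colour the pairs independently, using colour $0$ with probability $1/2$ and each colour in $[r]$ with probability $1/(2r)$. Call the colouring $\chi$ and its classes $E_i$. A core is *rainbow* if it has one edge of each colour in $[r]$. For each possible core $J$, define
$$t(J)=\sum_{\substack{\operatorname{core}S=J\\ S\setminus J\subseteq E_0}}\hat f(S)\,x_{S\setminus J},\qquad \nu(J)=\sum_{\operatorname{core}S=J}\hat f(S)^2 .$$
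Put $w_e=\sum_{J\ni e}t(J)^2$. By invariance, $\sum_{J\ni e}\nu(J)=r/N$ for every pair $e$.

Let $f_\chi=\sum_{J\text{ rainbow}}t(J)x_J$. Each monomial of $f$ appears in $f_\chi$ with probability $\pi=2^{-s}r!/r^r\ge6^{-k}$. So $f=\pi^{-1}\mathbb E_\chi f_\chi$, and
$$\|\mathbb E[f\mid\tau]\|^2\le\pi^{-2}\,\mathbb E_\chi\|\mathbb E[f_\chi\mid\tau]\|^2 .$$

*Step 2: the matrices $\rho_i$.* Fix $\chi$, the variables in $E_0$, and a threshold $\lambda>0$. Write $f_\chi=f'+f''$, where $f'$ contains the cores all of whose edges have $w_e\le\lambda$. Then $f'$ is multilinear in the classes $E_1,\dots,E_r$. Let $t'$ be its tensor.

If $R\cup\{e\}$ is a core with $r$ edges, it has at most $r$ vertices, and both ends of $e$ are vertices of $R$. Each $R$ thus has at most $r^2$ completions $e$. For a unit vector $u$, Cauchy–Schwarz gives
$$u^\top\rho_iu=\sum_R\Big(\sum_{e\in E_i}t'(R\cup\{e\})u_e\Big)^2\le r^2\sum_eu_e^2\sum_{J\ni e}t'(J)^2\le r^2\lambda .$$
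By Lemma 4.2 and Theorem 4.4, the trace explains at most $42r^4nb\lambda/\sigma^2$ of the second moment of $f'$. The second moment of $f''$ is at most $\sum_ew_e\mathbf 1\{w_e>\lambda\}$. Removing the conditioning by Jensen's inequality gives
$$\|\mathbb E[f\mid\tau]\|^2\le C^k\Big(\frac{nb\lambda}{\sigma^2}+\sum_e\mathbb E\,w_e\mathbf 1\{w_e>\lambda\}\Big).\tag{5}$$

If there are no vertices of degree one, then $t(J)=\hat f(J)$ and $w_e=r/N$. Taking $\lambda=r/N$ proves (1), since $\sigma^2\ge p/2$.

This case used only that the presence of each edge $e$ is a function of $x_e$. It therefore also applies when the $x_e$ are independent standard Gaussians and each edge is an arbitrary measurable function of its own coordinate. In that setting it gives
$$\|\mathbb E[X_{K_3}\mid\tau]\|^2\le Cn^2b.\tag{6}$$

*Step 3: fourth moments.* We claim that
$$\mathbb E\,t(J)^4\le K\nu(J)^2\tag{7}$$
holds both with $K=(9/p)^k$ and with $K=C_k$. The first choice follows from hypercontractivity: $\mathbb Eg^4\le(9/p)^k(\mathbb Eg^2)^2$ whenever $g$ has degree at most $k$ (O'Donnell, 2014, Theorem 10.21).

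For the second, group the sets $S$ with core $J$ into orbits under the permutations that fix each vertex of $J$. There are $O_k(1)$ orbits, and $\hat f$ is constant on each. By Minkowski's inequality it suffices to treat one orbit with coefficient one. Suppose its members have $j$ edges outside $J$ and $q$ tree components. They then have $j+q$ vertices outside $V(J)$, so the orbit has size $\Theta_k(n^{j+q})$.

Expand the fourth power over tuples $(S_1,\dots,S_4)$, and let $U=\bigcup_i(S_i\setminus J)$. A term vanishes unless every edge of $U$ is covered at least twice, which forces $|U|\le2j$. Since
$$|\mathbb Ex_e^i|\le\sigma^{2-i}\qquad(i\ge2),\tag{8}$$
each remaining term has absolute value at most $\sigma^{2|U|-4j}$.

Every component of $U$ that avoids $V(J)$ contains tree components of $S_i$ for at least two indices $i$. There are thus at most $2q$ such components, and $U$ has at most $|U|+2q$ vertices outside $V(J)$. The terms with $|U|=u$ contribute at most
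$$C_k\,n^{u+2q}\sigma^{2u-4j}=C_k\,n^{2(j+q)}(n\sigma^2)^{u-2j}.$$
As $n\sigma^2\ge1/2$ and $u\le 2j$, this proves (7).

*Step 4: the threshold.* By (7) and Minkowski's inequality, $\mathbb Ew_e^2\le K(r/N)^2$. The sum in (5) is therefore at most $Kr^2/(N\lambda)$. Put $\delta=b/(n\sigma^2)$ and choose $\lambda=\sqrt{K/\delta}/N$. The right side of (5) is then at most $C^k\sqrt{K\delta}$. ∎

**Proof of Proposition 5.2.** Let $\mathcal V_k$ be the span of the constants and the functions $\hom(F,\cdot)$ for forests $F$ with at most $k$ edges. A rooted tree count is a product, over the children of the root, of neighbourhood sums of smaller rooted tree counts. These are integers of size at most $n^k$. Hence an anonymous MPNN of capacity $C_k\log n$ can compute any member of $\mathcal V_k$.

It remains to show that $X_H/\|X_H\|$ is within $O_k(n^{-1/2})$ of $\mathcal V_k$ for every forest $H\subseteq K_n$ with $j\le k$ edges and no isolated vertices. We use induction on the number $h$ of vertices. The empty forest gives a constant.

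Set $x_{vv}=0$, so that the matrix $(x_{uv})$ equals $(A-p\mathbf 1\mathbf 1^\top+pI)/\sigma$. For a tree $T$ and a map $\gamma:V(T)\to[n]$, write $x^\gamma=\prod_{uv\in E(T)}x_{\gamma(u)\gamma(v)}$. Define
$$g_H=\prod_{T\text{ component of }H}\ \sum_{\gamma:V(T)\to[n]}\big(x^\gamma-\mathbb Ex^\gamma\big).$$
Expanding the matrix keeps, deletes or contracts each edge, so $g_H\in\mathcal V_k$.

Write $g_H$ as a sum over maps $\gamma:V(H)\to[n]$. Injective maps contribute $|\mathrm{Aut}(H)|\,X_H$. Maps that collapse an edge contribute zero. All other maps contribute only to sets $S$ with fewer than $h$ vertices and at most $j$ edges.

For a graph, let $v$, $q$ and $\beta$ denote its numbers of vertices, components and independent cycles. Suppose that a map with image graph $Q$ contributes to the coefficient of $S$. Then:

- We have $S\subseteq Q$, so $\beta(S)\le\beta(Q)$.
- Each edge of $Q$ occurs at least twice among $S$ and the images of the edges of $H$. Hence $y=j+|S|-2|Q|\ge0$. By (8) and $\sigma\le1$, the contribution is $O_k(\sigma^{-y})=O_k(n^{y/2})$.
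- A component of $Q$ that is the image of only one tree must meet $S$, because that tree's factor is centred. Hence $2q(Q)\le q(H)+q(S)$.

For fixed $S$ and each value of $v(Q)$, there are $O_k(n^{v(Q)-v(S)})$ such maps. There are at most $n^{v(S)}$ sets isomorphic to $S$. The total squared Fourier weight on these sets is thus at most $C_k$ times the largest value of $n^{y+2v(Q)-v(S)}$. The exponent satisfies
$$y+2v(Q)-v(S)=j+2q(Q)-2\beta(Q)-q(S)+\beta(S)\le h-\beta(S),$$
where we used $h=j+q(H)$.

So the cyclic part of $n^{-h/2}g_H$ has norm $O_k(n^{-1/2})$. Its forest part is $\Theta_k(1)\,X_H/\|X_H\|$ plus a bounded combination of normalized signed counts of forests with fewer vertices. The induction hypothesis completes the proof. ∎

**Proof of Theorem 5.3.** For the upper bound, apply Proposition 5.2 to the forest terms of $f$ of degree at most $k$, and use $n^{-1/2}\le(b/np)^{1/4}$.

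For the lower bound, let $u$ be the sum of the cyclic terms of degree at most $k$. The best function of the trace is $g=\mathbb E[f\mid\tau]$, and $\|g\|\le\|f\|$. Theorem 5.1 gives
$$\|f-g\|\,\|u\|\ge\langle f-g,u\rangle=\|u\|^2-\langle g,\mathbb E[u\mid\tau]\rangle\ge\|u\|^2-C_k\Big(\frac b{np}\Big)^{1/4}\|f\|\,\|u\| .$$
Since $\|u\|\ge\|f^{\rm cyc}\|-\|f^{>k}\|$, the claim follows. ∎

## Appendix C. Proofs of Section 5.2

**Proof of Proposition 5.5.** Both ingredients are standard; see Babai et al. (1980) and Anastos et al. (2025) for refinement, and Aamand et al. (2022) for hashing. We prove the versions we need. Given the label and hidden positions, the edges are independent with probabilities in $[1/4,3/4]$.

*Many distinct degrees.* Split the vertices into two halves and condition on the edges inside them. The degrees in the first half are then independent, and each takes any given value with probability at most $C/\sqrt n$. For $D=\lfloor\sqrt n/(2C)\rfloor$, the probability of at most $D$ distinct degrees is at most $n^D2^{-\lfloor n/2\rfloor}=e^{-\Omega(n)}$.

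*Distinct colours.* If $G$ has more than $D$ distinct degrees, then $G'=G-u-v$ has at least $(D-2)/3$. Condition on such a $G'$. If $u$ and $v$ have equal colours after two rounds, they have equal degrees and equal multisets of neighbour degrees. Cancel their common neighbours, and also $u$ and $v$ themselves if they are adjacent. This shows that
$$\sum_{w:\,\deg_{G'}w=i}(A_{uw}-A_{vw})=0\qquad\text{for every }i.$$
For the degrees $i$ that occur, these events are independent, and each has probability at most $3/4$. A union bound shows that all vertices have distinct colours with probability $1-e^{-\Omega(\sqrt n)}$. The third round then determines the graph up to isomorphism.

Two samples are isomorphic with probability at most $n!\,(3/4)^N$. So, with the stated probability, the $m$ graphs are identified and pairwise distinguished.

*Hashing.* Let $P>n$ be prime. Map states to independent uniform elements of $\mathbb Z_P$ and sum over neighbours. Two different multisets of at most $n$ states have equal sums with probability $1/P$. Take $P=\Theta((nm)^2)$ with $P>3(nm)^2$. Some choice of the maps then has no collision on the sample in three layers. The readout can assign the correct labels. ∎

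**Proof of Theorem 5.4(1).** For $a\in[d]$, let $y_a=(z_{ua}z_{va})_{u<v}\in\mathbb R^N$, and put $\varepsilon=d^{-1/2}$. Let $g\in\mathbb R^N$ be an independent standard Gaussian vector. Take as edges the positive coordinates of $g+\varepsilon\sum_ay_a$, then flip each pair independently with probability $1/4$. The result has law $\mu_1$. Replacing all the $y_a$ by independent standard Gaussian vectors $y'_a$ gives $\mu_0$.

We make these replacements one at a time. Fix a set of traces, and condition on the flips and the other $d-1$ summands. Membership of the trace in the set is now a $\{0,1\}$-valued function $F$ of $g+\varepsilon y$ or of $g+\varepsilon y'$. Each edge depends only on its own coordinate.

The density of $g+\varepsilon y$ with respect to the standard Gaussian measure has Hermite expansion
$$\sum_\alpha\varepsilon^{|\alpha|}\,\mathbb E[y^\alpha]\,\frac{\mathrm{He}_\alpha}{\alpha!}.$$
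Its component of degree $j$ has squared norm $\varepsilon^{2j}\,\mathbb E\langle y,\tilde y\rangle^j/j!$, where $\tilde y$ is an independent copy. The same formulas hold for $y'$. In both cases,
$$\mathbb E\langle y,\tilde y\rangle^j/j!\le2n^j .$$
For $y$, this follows from $\langle y,\tilde y\rangle=(Z^2-n)/2$, where $Z$ is a sum of $n$ random signs and $\mathbb EZ^{2j}\le2^jj!\,n^j$. For $y'$, it follows from $\mathbb Ee^{\langle y',\tilde y'\rangle/n}=(1-n^{-2})^{-N/2}\le2$, since all the moments are nonnegative. As $d\ge2n$, both expansions converge in $L^2$, and their parts of degree at least four have norm at most $2n^2/d^2$.

The vectors $y$ and $y'$ have the same moments of degree at most two. Their third moments vanish, except that $\mathbb Ey_{uv}y_{vw}y_{uw}=1$ for every triangle. The two densities therefore differ by $\varepsilon^3X_{K_3}$ plus a remainder of norm at most $4n^2/d^2$. Since $F$ is a function of the trace, (6) gives
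$$|\mathbb EF(g+\varepsilon y)-\mathbb EF(g+\varepsilon y')|\le Cd^{-3/2}n\sqrt b+4n^2/d^2 .$$
Summing over the $d$ replacements gives $C\sqrt{n^2b/d}+4n^2/d$. The second term is absorbed because $d\ge n^2$ and $b\ge1$. ∎

**Proof of Theorem 5.4(2) and (3).** Let $\omega_e=2A_e-1$. Under $\mu_1$, given the positions, $\omega_{uv}$ has mean $\zeta(z_uz_v)$. Here the product is coordinatewise and $\zeta(z)=\Phi(\varepsilon\sum_az_a)-\frac12$.

The Fourier coefficients of $\zeta$ on $\{\pm1\}^d$ satisfy $\hat\zeta(\emptyset)=0$ and $\sum_I\hat\zeta(I)^2\le1$. Moreover,
$$c\varepsilon\le\hat\zeta(\{a\})\le\varepsilon,\qquad |\hat\zeta(I)|\le\varepsilon^2\quad(|I|\ge2).$$
For the first bound, take a first difference and use that $|\varepsilon\sum_{a'\ne a}z_{a'}|\le2$ with probability at least $3/4$. For the second, take a second difference and use $|\Phi''|\le1$.

The product of the $\omega_e$ around a cycle of length $j$ has mean $\theta_j=\sum_I\hat\zeta(I)^j$. Hence $\theta_3\ge c/\sqrt d$ for large $d$, and $\theta_4\le1/d$.

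For a family $\mathcal T$ of triangles, put $U=\sum_{\Delta\in\mathcal T}\prod_{e\in\Delta}\omega_e$. Under $\mu_0$ it has mean zero and variance $|\mathcal T|$. Under $\mu_1$ it has mean $\theta_3|\mathcal T|$. Terms whose triangles share at most one vertex are independent, by translation invariance of the cube. Terms whose triangles share one edge have covariance at most $\theta_4$. The variance is thus at most $|\mathcal T|(1+3n/d)\le4|\mathcal T|$. By Chebyshev's inequality, thresholding $U$ at $\theta_3|\mathcal T|/2$ has error at most
$$Cd/|\mathcal T|.\tag{9}$$

If $\mathcal T$ contains all triangles, then $U$ is an affine function of $\Lambda$. This proves part 3.

For part 2, first suppose that $s=\lfloor b/2\rfloor$ vertices carry distinct marks, independently of the graph. Let $\mathcal T$ consist of the triangles with exactly one marked vertex, so $|\mathcal T|\ge cbn^2$. Using one layer of $s$ bits, each vertex learns its adjacency to the marked vertices. For unmarked $u,v$, the integer $c_{uv}=\sum_{w\text{ marked}}\omega_{uw}\omega_{vw}$ is then a function of their states. A second layer of $O(\log n)$ bits sums $c_{uv}$ over unmarked neighbours. The readout recovers $U=\sum_{u<v}(2A_{uv}-1)c_{uv}$, where the sum is over unmarked vertices.

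An anonymous network can create the marks. Run two hashed rounds of 1-WL with a prime $P\in[n^3,2n^3]$. By the proof of Proposition 5.5, all states are distinct with probability $1-O(1/n)$. Put an independent uniformly random order on the possible states. Use the global multiset to mark the first $s$ vertices by their ranks. When the states are distinct, these marks are uniform given the graph.

The additional error $O(1/n)$ is absorbed in (9), and averaging lets us fix the hash and the order. The total capacity is $s+O(\log n)\le b$. ∎

**Proof of Corollary 5.6.** The first two claims follow from Proposition 5.5 and Theorem 5.4(1). Affine classifiers on $\mathbb R^3$ have VC dimension four, so their training and test errors agree uniformly up to $o(1)$, with probability $1-o(1)$. Theorem 5.4(3) now gives the third claim. ∎

## Appendix D. Proof of Theorem 5.7

We use three known results.

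- For fixed $h$, there is a set $B\subseteq[q]$ of size $qe^{-O_h(\sqrt{\log q})}$ in which $a_1+\dots+a_{h-1}=(h-1)a$ has only constant solutions. This is Behrend's construction; see Alon (2002).
- The vertices of a 2-connected graph can be numbered $1,\dots,h$ so that $\{1,h\}$ is an edge and every other vertex has both a smaller and a larger neighbour (Lempel et al., 1967).
- Let $\xi_1,\dots,\xi_k\in\{0,1\}^M$ be independent and uniform, and let player $i$ see all of them except $\xi_i$. A protocol that broadcasts $L$ bits computes $\sum_{j=1}^M\prod_i\xi_{i,j}\bmod2$ with probability at most $\frac12+2^{L-cM/4^k}$ (Babai et al., 1992).

*Packing copies of $H$.* Number $H$ as above. Put $k=|E(H)|$ and $q=\lfloor n/(h(h+1))\rfloor$. Identify disjoint subsets of $[n]$ with $V_i=\{i\}\times[(h+1)q]$ for $i\in[h]$. For $x\in[q]$ and $a\in B$, place a copy $H_{x,a}$ on the vertices $(i,x+ia)$. Any one of its edges determines $(x,a)$, so these $M=q|B|$ copies are edge-disjoint. For $e\in E(H)$, let the class $E_e$ consist of the $M$ images of $e$.

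We claim that a copy of $H$ that meets every class is some $H_{x,a}$. It has exactly one edge in each class and exactly one vertex $(i,u_i)$ in each $V_i$. For each edge $ij$ of $H$ with $i<j$, we thus have $u_j-u_i=(j-i)a_{ij}$ with $a_{ij}\in B$. Every edge lies on an increasing path from $1$ to $h$. Along this path,
$$\sum(j-i)a_{ij}=(h-1)a_{1h}.$$
By the choice of $B$, all the $a_{ij}$ are equal. This proves the claim.

Fix the edges outside the classes. Let $\xi_e\in\{0,1\}^M$ record the edges of $G$ in $E_e$, indexed by the copies. By the claim, the number of copies of $H$ in $G$ is
$$\sum_{j=1}^M\prod_e\xi_{e,j}+\sum_eR_e,$$
where the integer $R_e$ does not depend on $\xi_e$.

*Simulating the network.* Let player $e$ see everything except $\xi_e$. A map from a pattern in $\mathcal F$ to $[n]$ misses some $V_i$, so some player can tell whether it is a homomorphism. Assign each map to one such player in advance. By announcing their partial counts, the players make all initial states public, using $O_{H,\mathcal F}(n\log n)$ bits.

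No vertex of $H$ meets all its edges. So for each $v\in[n]$, some player sees the entire neighbourhood of $v$ and can announce its aggregate in every layer. This costs at most $nb$ bits in total, up to a factor of two for rounding, and makes the prediction public. Announcing the parities of the $R_e$ turns it into a prediction of $\sum_j\prod_e\xi_{e,j}\bmod2$ with the same success probability.

Finally, $M\ge n^2e^{-O_h(\sqrt{\log n})}$. If $C_H$ is large enough, the total communication is $o(M)$. The success probability is then at most $\frac12+2^{-\Omega_H(M)}\le\frac12+e^{-n}$ for large $n$. Averaging over the fixed edges completes the proof. ∎
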